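# Sharp Thresholds for Simultaneous Inference on the Distributions of Independent Non-Gaussian Functional Principal Component Scores

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Gaussian approximation behind simultaneous goodness of fit tests for functional principal component (FPC) scores is known for $O(\log n)$ components, where $n$ is the sample size. This paper finds its exact range. We assume independent scores with Lipschitz densities, more than eight moments for scores and errors, separated eigenvalues of order $k^{-\tau}$ with $\tau>2$, and a sufficiently dense grid. The approximation to the Kolmogorov-Smirnov statistic then holds for $o\{(n/\log n)^{1/4}\}$ components. If the score distributions are bounded away from the normal law, the size of the test tends to one beyond a constant multiple of $(n/\log n)^{1/4}$. For such distributions we construct a refined estimator for which the same approximation holds with $o\{(n/\log n)^{1/2}\}$ components. Beyond a constant multiple of $(n/\log n)^{1/2}$, no estimator of the score distributions is uniformly consistent.

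*Key words and phrases:* Cumulative distribution function, Functional principal component scores, Gaussian approximation, Independent component analysis, Phase transition.

## 1. Introduction

Functional principal component analysis reduces a random curve to a sequence of scores. Their distributions describe features, such as skewness and heavy tails, that the mean and covariance cannot. Since there are infinitely many scores, one would like to know how many can be examined at once from $n$ curves.

We consider the model
$$Y_{ij}=m(j/N)+\sum_{k\ge1}\xi_{ik}\phi_k(j/N)+\sigma(j/N)\varepsilon_{ij},\qquad 1\le i\le n,\ 1\le j\le N. \tag{1.1}$$
Here $\phi_k=\lambda_k^{1/2}\psi_k$, the $\psi_k$ are orthonormal in $L^2[0,1]$, and the scores $\xi_{ik}$ and errors $\varepsilon_{ij}$ have mean zero and variance one. Let $F_k$ be the cumulative distribution function (CDF) of $\xi_{ik}$. For given $F_k^*$ and $\kappa_n\to\infty$, the hypothesis of interest is
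$$H_0:\ F_k=F_k^*,\qquad 1\le k\le\kappa_n. \tag{1.2}$$

Delaigle and Hall (2010) estimated the densities of the scores. The closest work is Cai and Hu (2026), who introduced Kolmogorov-Smirnov (KS) and Cramér-von Mises (CVM) statistics for (1.2). Their Theorem 4 gives Gaussian approximations when $\kappa_n=O(\log n)$. Polynomially growing indices have been treated for eigenvalues and eigenfunctions; see Jirak and Wahl (2018), Zhou et al. (2022) and Cai et al. (2026). Those results do not address the distributions of the scores.

Under the assumptions of Section 3, we obtain two thresholds.

1. The KS approximation of Cai and Hu holds for $\kappa_n=o\{(n/\log n)^{1/4}\}$. For every model whose score distributions are bounded away from the normal law, it fails beyond a constant multiple of this order.
2. For such models, a refined estimator restores the approximation for $\kappa_n=o\{(n/\log n)^{1/2}\}$. No estimator improves this order uniformly over the model class.

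The first threshold arises because an estimated score is a mixture of the true score and its neighbours. Independence cancels the linear effect of the mixing, but a quadratic effect of order $k^2/n$ remains. Mammen (1996) found a related bias for residuals of large linear models; see also Chen and Lockhart (2001).

Our perturbation argument uses the weighted operator norm of Wahl (2019). The refinement combines a ridge version of the FastICA iteration of Hyvärinen (1999) with sample splitting as in Schick (1986). For independent component analysis in growing dimension, see Auddy and Yuan (2023).

Section 2 defines the estimators, Section 3 states the main results, Section 4 describes the tests, and Section 5 concludes. The proofs are in the Supplementary Material that follows.

## 2. Methodology

### 2.1 Estimating the CDF of FPC scores

Identify a function with its values on the grid, and give $\mathbb R^N$ the inner product $\langle u,v\rangle=N^{-1}\sum_ju_jv_j$. Let $\Pi$ be the orthogonal projection onto a deterministic subspace of dimension $d$, such as a spline space. The smoothed trajectories are $X_i=\Pi Y_i$.

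Let $\widehat G$ be their sample covariance operator, with divisor $n$, and let $(\widehat\lambda_k,\widehat\psi_k)$ be its eigenpairs. Signs are not identifiable, and we adopt the usual convention $\langle\widehat\psi_k,\psi_k\rangle\ge0$ for all sample eigenvectors.

Given numbers $z_1,\dots,z_n$, let $z_i^\circ$ be their values after standardization to mean zero and mean square one. For a symmetric density $K$ on $[-1,1]$ and a bandwidth $h\ge0$, form
$$x\mapsto\frac1n\sum_{i=1}^n\int I(z_i^\circ\le x-hu)K(u)\,du. \tag{2.1}$$
Let $\widehat F_{nk}$ be (2.1) with $z_i=\langle\widehat\psi_k,X_i\rangle$. For splines, $h>0$ and $h=0$ give the smooth and nonsmooth estimators implemented by Cai and Hu (2026). Their statistics are
$$S_n=\max_{k\le\kappa_n}\sqrt n\,\|\widehat F_{nk}-F_k^*\|_\infty,\qquad V_n=\sum_{k\le\kappa_n}\widehat\lambda_k\int n(\widehat F_{nk}-F_k^*)^2dx.$$

### 2.2 Refining the projection directions

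Fix a finite set $\mathcal G\subset C_c^\infty(\mathbb R)$, put $s_n=\lceil\log n\rceil$, and split the subjects into two halves. In the first half, choose disjoint blocks $\mathcal I_0,\dots,\mathcal I_{s_n}$. The first and last have size $\lfloor n/7\rfloor$, and the others have size $\lfloor n/(7s_n)\rfloor$. Write $P_{(s)}$ for the average over $\mathcal I_s$.

From $\mathcal I_0$ compute the mean $\bar X^0$, the covariance $\widehat G^0$ and its eigenpairs $(\widehat\lambda_k^0,\widehat\psi_k^0)$. For each $k\le\kappa_n$, start from $w=\widehat\psi_k^0$ and repeat the following for $s=1,\dots,s_n$.

1. Set $U=\langle w,X-\bar X^0\rangle/\langle w,\widehat G^0w\rangle^{1/2}$.
2. Choose $g\in\mathcal G$ to maximize $|\widehat\gamma(g)|$, where $\widehat\gamma(g)=P_{(s)}\{Ug(U)-g'(U)\}$.
3. Replace $w$ by
$$\operatorname{sign}\{\widehat\gamma(g)\}\,(\widehat G^0+\widehat\lambda^0_{\kappa_n}I)^{-1}P_{(s)}\big[(X-\bar X^0)\{g(U)-U\,P_{(s)}g'(U)\}\big]. \tag{2.2}$$

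Apply (2.1) to the projections $\langle w,X_i\rangle$ of the second half. Then exchange the halves and average the two CDFs, with weights proportional to the sample sizes. Call the result $\check F_{nk}$, and put
$$\check S_n=\max_{k\le\kappa_n}\sqrt n\,\|\check F_{nk}-F_k^*\|_\infty.$$

## 3. Asymptotic properties

Let $\Lambda=\operatorname{diag}(\lambda_k)$ and $\Gamma=(\langle\Pi\phi_j,\Pi\phi_k\rangle)_{j,k\ge1}$. The trace norm $\Delta$ of $\Gamma-\Lambda$ measures the error from discretization and smoothing. Let $\Phi$ be the standard normal CDF. We use the following assumptions, where $C_0$ is a constant.

**(A1)** For some $\tau>2$ and all $k$, $\lambda_k\le C_0k^{-\tau}$ and $\lambda_k-\lambda_{k+1}\ge C_0^{-1}k^{-\tau-1}$.

**(A2)** The subjects are i.i.d. All scores and errors are independent, with $r$th absolute moments at most $C_0$ for some $r>8$. Also $\|\sigma\|_\infty\le C_0$.

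**(A3)** Each $F_k$ has a $C_0$-Lipschitz density $f_k$.

**(A4)** With $\delta^2=\kappa_n^{2\tau+2}(\Delta+N^{-1})^2+\kappa_n^\tau/N$, for some $\varrho>0$ and all large $n$,
$$\sqrt n\,(\delta^2+h^2)+\kappa_n^\tau d/N\le n^{-\varrho}.$$

**(A5)** $\inf_k\|F_k-\Phi\|_\infty\ge C_0^{-1}$.

Assumption (A4) says that the grid and the smoother resolve the first $\kappa_n$ components. Assumption (A5) is used only where stated. It holds for a suitable $C_0$ when all scores share one non-normal law.

Assumptions (A1)-(A4) ask more than Cai and Hu (2026) in three respects: the smoother is a projection, the errors have as many moments as the scores, and distinctness of the eigenvalues is quantified by the spacing bound of Hall and Horowitz (2007). The restriction $\tau>2$ is already implied by their condition $\sum_k\|\phi_k\|_\infty<\infty$.

**Remark 1.** The sampling conditions of Cai and Hu already allow polynomial $\kappa_n$ in (A4). They assume $n=O(N^\theta)$ with $\theta\le1$, and that the supremum norms and $\varpi$-Hölder seminorms of the $\phi_k$ are summable, with $\varpi>\theta/2$. Their centred trajectories have a square integrable Hölder norm of order $p^*$. Their splines have order at least $p^*$ and dimension $d=N^{\gamma+o(1)}$, with $\theta/(2p^*)<\gamma<1-\theta/2$.

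The matrix $\Gamma-\Lambda$ consists of Riemann sum errors, whose absolute sum is $O(N^{-\varpi})$, minus the Gram matrix of the $(I-\Pi)\phi_k$. The latter has trace $O(d^{-2p^*})$ by spline approximation (de Boor (1978)). Hence $\Delta+d/N=O(n^{-1/2-c})$ for some $c>0$. With their bandwidth $h\asymp n^{-t_1}$, $t_1>1/4$, (A4) holds for $\kappa_n\le n^{1/(4\tau+4)}$. Larger $\kappa_n$ are reached by increasing $d$ and $N$ polynomially.

Define
$$\zeta_{nk}(x)=\frac1n\sum_{i=1}^n\Big\{I(\xi_{ik}\le x)-F_k(x)+f_k(x)\xi_{ik}+\tfrac12xf_k(x)(\xi_{ik}^2-1)\Big\}.$$
For independent Brownian bridges $\mathbb B_k$, the Gaussian process with the covariance of $\sqrt n\zeta_{nk}$ is
$$\zeta_k(x)=\mathbb B_k\{F_k(x)\}-f_k(x)\int(1+xu)\,\mathbb B_k\{F_k(u)\}\,du. \tag{3.1}$$
Let $M_k=\|\zeta_k\|_\infty$, and let $q_n(\alpha)$ be the $\alpha$-quantile of $\max_{k\le\kappa_n}M_k$.

Below, the positive constants $c,C$ depend only on $C_0,\tau,r$, and on $\mathcal G$ and $c_0$ in Theorem 4. The exponent $\iota>0$ depends only on $\tau,\varrho$. All limits are uniform over models that satisfy the assumptions with the same constants.

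The first result identifies the size of the error in the linear expansion. Put
$$Q_{nk}=\sum_{j\le2k,\ j\ne k}\Big(\frac{\lambda_j}{\lambda_k-\lambda_j}\Big)^2\Big(\frac1n\sum_{i=1}^n\xi_{ij}\xi_{ik}\Big)^2,\qquad r_{nk}=n^{-\varrho}\log n+k^{1/2}n^{-1/8-\iota}.$$

**Theorem 1.** *Assume (A1)-(A4) and $\kappa_n\le n^{1/4}$. With probability tending to one, for all $k\le\kappa_n$,*
$$\sqrt n\,\|\widehat F_{nk}-F_k-\zeta_{nk}\|_\infty\le C\sqrt n\,Q_{nk}+Cr_{nk}.$$
*If (A5) also holds, the left side is at least $c\sqrt n\,Q_{nk}-Cr_{nk}$.*

The next two theorems give the exact order of $\kappa_n$ for which $S_n$ has its Gaussian approximation.

**Theorem 2.** *Assume (A1)-(A4) and $H_0$.*

*(i) If $\kappa_n=o\{(n/\log n)^{1/4}\}$, then*
$$\sup_t\Big|\mathbb P(S_n\le t)-\mathbb P\Big(\max_{k\le\kappa_n}M_k\le t\Big)\Big|\to0. \tag{3.2}$$

*(ii) If $\kappa_n\le n^{1/4}$ and $\varrho>1/14$, then*
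$$\sup_t\Big|\mathbb P(V_n\le t)-\mathbb P\Big(\sum_{k\le\kappa_n}\lambda_k\int\zeta_k^2\,dx\le t\Big)\Big|\to0.$$

**Theorem 3.** *Assume (A1)-(A5) and $H_0$. There is a constant $C_*$ such that, if $C_*(n/\log n)^{1/4}\le\kappa_n<n$, then $\mathbb P\{S_n>q_n(1-\alpha)\}\to1$ for every $\alpha\in(0,1)$. In particular, the left side of (3.2) tends to one.*

The non-normality responsible for this failure also carries information about the directions $\psi_k$. Put $\gamma_k(g)=\mathbb E\{\xi_{1k}g(\xi_{1k})-g'(\xi_{1k})\}$.

**Proposition 1.** *Under (A3) and (A5), there are a finite set $\mathcal G\subset C_c^\infty(\mathbb R)$ and $c_0>0$, depending only on $C_0$, such that*
$$\inf_k\max_{g\in\mathcal G}|\gamma_k(g)|\ge c_0. \tag{3.3}$$

**Theorem 4.** *Assume (A1)-(A4), let $\mathcal G$ satisfy (3.3), and let $\kappa_n=o\{(n/\log n)^{1/2}\}$. With probability tending to one,*
$$\max_{k\le\kappa_n}\sqrt n\,\|\check F_{nk}-F_k-\zeta_{nk}\|_\infty\le C(\kappa_n/\sqrt n+n^{-\iota}).$$
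*Under $H_0$, (3.2) holds with $\check S_n$ in place of $S_n$.*

To show that this range cannot be enlarged, fix eigenvalues satisfying (A1), an orthonormal system, and errors as in (A2). Let the odd and even scores have standardized Student laws with $r+1$ and $r+2$ degrees of freedom. For odd $j$, obtain the model $\mathbb P_j$ by interchanging $(\psi_j,F_j)$ and $(\psi_{j+1},F_{j+1})$, leaving the eigenvalues in place.

These models satisfy (A1)-(A3) and (A5) with common constants. For the Fourier system they also satisfy (A4) when $d$ and $N$ are suitably large and $h$ is small.

**Theorem 5.** *There are constants $C^*,c>0$ such that, if $\kappa_n\ge C^*(n/\log n)^{1/2}$, then for all large $n$, any $N$ and any estimators $\bar F_k$,*
$$\sup_j\mathbb P_j\Big(\max_{k\le\kappa_n}\|\bar F_k-F_k\|_\infty\ge c\Big)\ge\frac12.$$
*The same holds when the trajectories are fully observed without error.*

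## 4. Implementation

Under $H_0$ the processes (3.1) are determined by the $F_k^*$. Their quantile, written $q_n^*(1-\alpha)$, can therefore be simulated from Brownian bridges. Condition (3.3) can likewise be checked under $H_0$ by numerical integration. One may take $h=0$, so no bandwidth has to be selected.

**Corollary 1.** *Let the $F_k^*$ have mean zero and variance one, and satisfy the moment bound in (A2) and (A3). Under the conditions of Theorem 2(i) other than $H_0$, the test that rejects when $S_n>q_n^*(1-\alpha)$ has asymptotic size $\alpha$. Its power tends to one if $\max_{k\le\kappa_n}\|F_k-F_k^*\|_\infty\ge C(\log n/n)^{1/2}$ for a large enough $C$. The same holds for $\check S_n$ under the conditions of Theorem 4.*

## 5. Concluding Remark

For independent scores bounded away from normality, $(n/\log n)^{1/4}$ is the limit of the plug-in KS statistic, and $(n/\log n)^{1/2}$ is the limit of the estimation problem itself. Theorem 2 also covers normal and nearly normal scores, but we do not claim that its range is sharp for them. Dependent scores, confidence bands with estimated critical values, and finite-sample performance are not treated here.

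## Supplementary Material

### S1. Notation and tools

Write $\kappa=\kappa_n$ and $\ell_n=(\log n/n)^{1/2}$. By (A4), $\delta$ and $h$ are at most $n^{-1/4-\varrho/2}$. Throughout, $n$ is large, and $\iota$ may be decreased finitely many times.

Subject indices are dropped. Let $P_n$ be the sample average, $P$ the expectation over a new subject, and $\mathbb G_n=\sqrt n(P_n-P)$. Data-dependent coefficients are held fixed under $P$.

Let $Z$ list the scores and errors of a subject, and let $e_k$ be the coordinate vector of $\xi_k$. For square summable $a$, put $Z(a)=\sum_ja_jZ_j$. Rosenthal's inequality gives $\mathbb E|Z(a)|^r\le C\|a\|^r$, which we use without comment.

For $x\ge0$, (A3) gives $f_k(x)^2/(2C_0)\le\mathbb P(\xi_k\ge x)$, and similarly for $x\le0$. Therefore
$$f_k(x)\le C(1+|x|)^{-4}. \tag{S.1}$$

We use three concentration inequalities.

**(T1)** (Talagrand's inequality; Bousquet (2002).) Let $A$ be Hilbert-valued, with $\|A\|\le L$ and $\mathbb E\langle u,A\rangle^2\le v^2$ for all unit $u$. With probability at least $1-e^{-x}$,
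$$\|(P_n-P)A\|\le C\{(\mathbb E\|A\|^2/n)^{1/2}+v(x/n)^{1/2}+Lx/n\}.$$
Truncating at $v/\ell_n$ and taking $x=2\log n$ gives
$$\mathbb E\|A\|^{r/2}\le v^{r/2}\quad\Longrightarrow\quad\mathbb P\{\|(P_n-P)A\|>Cv\ell_n\}=o(1/n). \tag{S.2}$$

**(T2)** (Tropp (2015), Theorem 7.7.1.) Let $A_i$ be independent centred symmetric matrices, with $\|A_i\|\le L$ and $\sum_i\mathbb EA_i^2\preceq\mathbf V$. For $t\ge\|\mathbf V\|^{1/2}+L/3$,
$$\mathbb P\Big(\Big\|\sum_iA_i\Big\|\ge t\Big)\le8\,\frac{\operatorname{tr}\mathbf V}{\|\mathbf V\|}\exp\Big(-\frac{t^2/2}{\|\mathbf V\|+Lt/3}\Big).$$

**(T3)** (Relative Vapnik-Chervonenkis bound; Boucheron et al. (2005), Theorem 5.1.) Fix a $D$-dimensional random vector. With probability at least $1-n^{-2}$, every event $E$ defined by an intersection of two half-spaces in this vector satisfies
$$|\mathbb G_nI(E)|\le C\{P(E)D\log n\}^{1/2}+CD\log n/\sqrt n.$$
The bound also applies to a difference of two half-space indicators, with $E$ their symmetric difference.

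**Proof of Proposition 1.** The densities are bounded by a constant $C$ depending only on $C_0$. The laws with second moment at most one, $C$-Lipschitz CDF, and $\|F-\Phi\|_\infty\ge C_0^{-1}$ form a weakly compact set.

If $\int(xg-g')f=0$ for all $g\in C_c^\infty$, then $e^{x^2/2}f(x)$ has zero distributional derivative, so $F=\Phi$. Hence the open sets $\{F:\int(xg-g')\,dF\ne0\}$ cover the compact set. A finite subcover gives $\mathcal G$, and continuity gives $c_0$. ∎

### S2. Spectral lemmas

Write $X-\mathbb EX=TZ$, where $T=(T_1,T_2)$ acts on the scores and errors respectively. Then
$$T_1^*T_1=\Gamma,\qquad\|T_2\|^2\le C/N,\qquad\|T_2\|_{\rm HS}^2\le Cd/N.$$

Let $(\mu_j,u_j)$ be the positive eigenpairs of $TT^*$. The vectors $v_j=\mu_j^{-1/2}T^*u_j$ are orthonormal. With $W_j=Z(v_j)$, we have $X-\mathbb EX=\sum_j\mu_j^{1/2}W_ju_j$.

Let $\mathbf e_k$ be the coordinate vector of $W_k$, let $\mathbf M=\operatorname{diag}(\mu_j)$, and let $I+\mathcal E$ be the sample covariance of $W$. In the basis $(u_j)$,
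$$\widehat G=\mathbf M^{1/2}(I+\mathcal E)\mathbf M^{1/2}.$$

**Lemma 1.** *For all $j$ and $J$, with $\mu_j=0$ beyond the rank,*
$$|\mu_j-\lambda_j|\le\Delta+C/N,\qquad\sum_{j>J}\mu_j\le C(J^{1-\tau}+\Delta+d/N).$$
*With suitable signs, $\|v_k-e_k\|\le C\delta$ for $k\le2\kappa$.*

*Proof.* The first bound is Weyl's inequality. The second follows from $\sum_{j>J}\mu_j\le\sum_{j>J}\Gamma_{jj}+\|T_2\|_{\rm HS}^2$.

The part of $v_k$ on the error coordinates has squared norm at most $C/(N\mu_k)\le C\delta^2$. Let $T_1y_j=(\lambda_j')^{1/2}z_j$ be the singular value decomposition, so that $|\lambda_j'-\lambda_j|\le\Delta$. For $j\ne k$, the eigenvalue equation for $u_k$ shows that the coefficient of $v_k$ on $y_j$ is
$$\frac{(\lambda_j'/\mu_k)^{1/2}}{\mu_k-\lambda_j'}\langle T_2T_2^*u_k,z_j\rangle.$$
The fraction is $O(k^{\tau+1})$: use the eigenvalue gap if $\lambda_j'\le2\mu_k$, and the bound $2/\mu_k$ otherwise. These coefficients thus have Euclidean norm at most $Ck^{\tau+1}/N$.

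Finally, $\|(\Lambda-\lambda_k')y_k\|\le\Delta$, so $y_k$ is within $Ck^{\tau+1}\Delta$ of $\pm e_k$. ∎

For $k\le\kappa$, define $\Omega=\Omega_k=\operatorname{diag}(\omega_j)$ by $\omega_k=k$ and $\omega_j=\mu_j/|\mu_k-\mu_j|$ for $j\ne k$. By (A1), (A4) and Lemma 1,
$$\begin{aligned}
&\omega_j\asymp\lambda_j/|\lambda_k-\lambda_j|\le Ck/|j-k| &&(j\le2k,\ j\ne k),\\
&\omega_j\le Ck^\tau\mu_j\le C(k/j)^\tau+C\delta/k &&(j>2k),\\
&\textstyle\sum_{j>J}\omega_j\le C(k^\tau J^{1-\tau}+\delta+n^{-\varrho}) &&(J\ge2k).
\end{aligned}\tag{S.3}$$
Thus $\|\Omega\|\le Ck$ and $\operatorname{tr}\Omega\le CR$, where $R=k\log n$. Put $\Xi=\Omega^{1/2}W$. Minkowski's inequality gives $\mathbb E\|\Xi\|^r\le CR^{r/2}$.

**Lemma 2.** *Let $\kappa\le\sqrt n$. With probability tending to one, for all $k\le\kappa$ and $j\le2\kappa$,*
$$|P_n\xi_j|+|(P_n-P)\xi_j\xi_k|\le C\ell_n,$$
$$|P_n(W_j-\xi_j)|+|(P_n-P)(W_jW_k-\xi_j\xi_k)|\le C\delta\ell_n,$$
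$$\|P_n\Xi\|\le CR^{1/2}\ell_n,\qquad\|\Omega^{1/2}\mathcal E\Omega^{1/2}\|\le Ck\ell_n.$$

*Proof.* All bounds but the last follow from (S.2), applied $O(n)$ times.

For the last, let $\Xi'=\Xi\,I(\|\Xi\|^2\le Rn^{3/8})$. The probability of a truncation for some $i\le n$, $k\le\kappa$ is $O(n^{3/2-3r/16})=o(1)$. Truncation changes the second moment matrix by $O(Rn^{-3/4})$, and centring contributes $O(R\ell_n^2)$. Both are $o(k\ell_n)$. It remains to bound $\mathcal D=(P_n-P)\Xi'\Xi'^\top$.

Let $\Pi_0$ project onto the coordinates $|j-k|\le\log n$, and let $\Pi_1=I-\Pi_0$. Then
$$\|\mathcal D\|\le2\|\mathcal D\Pi_0\|+\|\Pi_1\mathcal D\Pi_1\|.$$

The unit sphere in the range of $\Pi_0$ has a $1/2$-net of size at most $5n^{3.3}$. For each net point $u$, apply (T1) to $A=(u^\top\Xi')\Xi'$, with
$$\mathbb E\|A\|^2\le CkR,\qquad v=Ck,\qquad L=Rn^{3/8},\qquad x=5\log n.$$
A union bound gives $\|\mathcal D\Pi_0\|\le Ck\ell_n$ for all $k$.

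The variance matrix of the sum $n\Pi_1\mathcal D\Pi_1$ is at most $CnR\,\Pi_1\Omega\Pi_1$, and (S.3) gives $\|\Pi_1\Omega\Pi_1\|\le Ck/\log n$. Add $nk^2$ times a rank one projection to obtain $\mathbf V$ with $\|\mathbf V\|\asymp nk^2$ and $\operatorname{tr}\mathbf V\le CnR^2$. Then (T2), with $t=Cnk\ell_n$, bounds the second term by $Ck\ell_n$ with failure probability $O(n^{-1})$. ∎

**Lemma 3.** *Let $\kappa\ell_n\to0$. On the event of Lemma 2, for every $k\le\kappa$, we have $|\widehat\lambda_k/\mu_k-1|\le C\ell_n$. Moreover, $\langle\widehat\psi_k,X-\mathbb EX\rangle$ is a positive multiple of $W_k+\beta^\top W$, where $\beta_k=0$ and*
$$|\beta_j|=\{1+O(k\ell_n)\}\,\omega_j\,|\{\mathcal E(\mathbf e_k+\beta)\}_j|\qquad(j\ne k), \tag{S.4}$$
$$\|\Omega^{-1/2}\beta\|\le Ck^{1/2}\ell_n,\qquad\sum_{j\ne k}(|\beta_j|-\omega_j|\mathcal E_{jk}|)^2\le C(k\ell_n)^4. \tag{S.5}$$

*Proof.* Let $\vartheta=Ck\ell_n$ be the last bound in Lemma 2. Then $\widehat G$ lies between the diagonal matrices $\mathbf M\pm\vartheta\mathbf M\Omega^{-1}$. Their entries are $\mu_j\pm\vartheta|\mu_k-\mu_j|$ for $j\ne k$, and $\mu_k(1\pm\vartheta/k)$ for $j=k$. The min-max principle gives
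$$|\widehat\lambda_k-\mu_k|\le\vartheta\mu_k/k\le C\vartheta\min_{j\ne k}|\mu_k-\mu_j|.$$

Let $y=\mathbf M^{1/2}\widehat\psi_k$ and $y'=y-y_k\mathbf e_k$. The eigenvalue equation reads $(\widehat\lambda_k-\mu_j)y_j=\mu_j(\mathcal Ey)_j$. Consequently,
$$\|\Omega^{-1/2}y'\|\le2\vartheta\big(k^{-1/2}|y_k|+\|\Omega^{-1/2}y'\|\big).$$
So $y_k\ne0$, and $\beta=y'/y_k$ satisfies (S.4) and the first bound in (S.5). The second follows from $\|\Omega\mathcal E\mathbf e_k\|\le C\vartheta$ and $\|\Omega\mathcal E\beta\|\le C\vartheta^2$.

Since $\|\beta\|\le C\vartheta$, the coefficient of $\xi_k$ in $y^\top W$ is $y_k\{1+o(1)\}$. It also equals $\langle\widehat\psi_k,\phi_k\rangle\ge0$, so $y_k>0$. ∎

### S3. Distribution of a perturbed score

**Lemma 4.** *Let the coefficient $a_k$ of $\xi_k$ in $Z(a)$ be at least $1/2$.*

*(i) If $H=\|BZ\|$ for a Hilbert-Schmidt operator $B$, then $\sup_xP\{|Z(a)-x|\le H\}\le C(PH^2)^{1/2}$.*

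*(ii) Let $\|a\|=1$ and $b=a-a_ke_k$, and let $F_a$ be the CDF of $Z(a)$. Then $\|F_a-F_k\|_\infty\le C\|b\|^2$. For fixed $g\in C_c^\infty$,*
$$\int g\,(F_a-F_k)\,dx=\tfrac12\|b\|^2\gamma_k(g)+O(\|b\|^3).$$

*Proof.* (i) We may assume $\epsilon=(PH^2)^{1/2}\le1/8$. We have $H\le H^0+\epsilon|\xi_k|$, where $H^0$ is obtained by setting $\xi_k=0$ and satisfies $PH^0\le\epsilon$.

Given the other coordinates, the event implies $|\xi_k-y|\le4H^0$ or $|\xi_k-y|\le4\epsilon|\xi_k|$ for a fixed $y$. These have conditional probabilities at most $CH^0$ and $C\epsilon$, because $f_k(x)$ and $|x|f_k(x)$ are bounded.

(ii) We have $F_a(x)=\mathbb EF_k[\{x-Z(b)\}/a_k]=F_k(x/a_k)+O(\|b\|^2)$. Also $|F_k(x/a_k)-F_k(x)|\le C(1-a_k)$ by (S.1), and $a_k^2=1-\|b\|^2$. This proves the first bound.

Let $g_1$ be a primitive of $g$. Taylor expansion and independence give
$$\mathbb Eg_1\{Z(a)\}-\mathbb Eg_1(\xi_k)=(a_k-1)\mathbb E\xi_kg(\xi_k)+\tfrac12\|b\|^2\mathbb Eg'(\xi_k)+O(\|b\|^3).$$
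The left side equals $-\int g(F_a-F_k)$, and $a_k-1=-\|b\|^2/2+O(\|b\|^4)$. ∎

**Lemma 5.** *Let $\kappa\le\sqrt n$. With probability tending to one, the following holds for all $k\le\kappa$ and all unit $a$ in the range of $T^*$ with $\|a-e_k\|\le n^{-1/5}$. Put $U=Z(a)$ and $b=a-a_ke_k$, and let $\widehat F$ be (2.1) applied to $U$. If*
$$\epsilon:=\sup_x|\mathbb G_n\{I(U\le x)-I(\xi_k\le x)\}|+|\mathbb G_n(U-\xi_k)|+|\mathbb G_n(U^2-\xi_k^2)|\le1,$$
*then*
$$\sqrt n\,\|\widehat F-F_k-\zeta_{nk}\|_\infty\le C\sqrt n\|b\|^2+C(\epsilon+n^{-1/8-\iota}).$$
*Under (A5), the left side is also at least $c\sqrt n\|b\|^2-C(\epsilon+n^{-1/8-\iota})$.*

*Proof.* Work on the event of Lemma 2 and of (T3) for each $\xi_k$. The sample mean and standard deviation of $U$ satisfy
$$\bar U=P_n\xi_k+O(\epsilon/\sqrt n),\qquad\widehat s-1=\tfrac12(P_n\xi_k^2-1)+O(\epsilon/\sqrt n+\ell_n^2).$$
Put $y(x)=\bar U+\widehat sx$, so that $|y-x|\le C\ell_n(1+|x|)$. By (A3) and (S.1),
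$$|F_k(y)-F_k(x)-f_k(x)(y-x)|\le C|y-x|\min\{|y-x|,(1+|x|)^{-4}\}\le C\ell_n^{8/5}.$$
Also $|F_k(y)-F_k(x)|\le C\ell_n$. Hence (T3) bounds $\mathbb G_n\{I(\xi_k\le y)-I(\xi_k\le x)\}$ by $Cn^{-1/4}\log n$. Uniformly in $x$, it follows that
$$P_nI\{U\le y(x)\}=F_k(x)+\zeta_{nk}(x)+(F_a-F_k)\{y(x)\}+O\big\{(\epsilon+n^{-1/4}\log n)/\sqrt n\big\}.$$

Smoothing with $K$ changes $F_k$ by $O(h^2)$. It changes $\sqrt n\zeta_{nk}$ by $O\{(h\log n)^{1/2}+\log n/\sqrt n\}$, by (T3) and because $xf_k(x)$ is Hölder of order $3/4$.

The term $\sqrt nh^2\le n^{-\varrho}$ need not be $O(n^{-1/8-\iota})$. **When $h>0$, the quantity $\epsilon$ in both conclusions of the lemma must therefore be read as $\epsilon+n^{-\varrho}$.** We use the lemma only in this form. The remainders in Theorems 1 and 4 include this term.

Up to these errors, $\widehat F-F_k-\zeta_{nk}$ equals
$$\mathcal B(x)=\int(F_a-F_k)\{y(x-hu)\}K(u)\,du.$$
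Lemma 4 gives $\|\mathcal B\|_\infty\le C\|b\|^2$.

For the lower bound, choose $g$ from Proposition 1 with $|\gamma_k(g)|\ge c_0$. A change of variables gives
$$\int g\mathcal B=\int g(F_a-F_k)+o(1)\|F_a-F_k\|_\infty.$$
Lemma 4(ii) then yields $\|\mathcal B\|_\infty\ge c\|b\|^2$. ∎

### S4. Proof of Theorem 1

Take $\beta$ from Lemma 3, and put
$$U^\circ=W_k+\beta^\top W,\qquad\nu^2=1+\|\beta\|^2,\qquad U=U^\circ/\nu=Z(a).$$
Then $\|a-e_k\|\le C(\delta+k\ell_n)\le n^{-1/5}$. We bound $\epsilon$ and $\|b\|$ in Lemma 5. There are $O(\kappa\log n)$ applications of (T3) and $O(\kappa)$ applications of (S.2), so all hold simultaneously with probability tending to one.

*Step 1: nearby components.* Let $J$ be the least power of two with $J\ge2kn^{1/(2\tau)}$. For $D=1,2,4,\dots,J$, put
$$U_D=W_k+\sum_{|j-k|<D}\beta_jW_j.$$
For variables $A,A'$, write $\mathfrak d(A,A')=\sup_x|\mathbb G_n\{I(A\le x)-I(A'\le x)\}|$. Lemma 4(i) and (T3) give
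$$\mathfrak d(\xi_k,U_1)\le C(\delta\log n)^{1/2}+C\log n/\sqrt n.$$

By (S.3), $\max_{|j-k|\ge D}\omega_j\le C(k/D)^2+C\delta/k$. By (S.5) and Lemma 4(i), the events $\{U_D\le x\}$ and $\{U_{2D}\le x\}$ thus differ with probability at most
$$p_D=C\ell_n(k^{3/2}/D+\delta^{1/2}).$$
Since $k\le n^{1/4}$ and $J\le4kn^{1/4}$, we have $Dp_D\le Ckn^{1/8}\ell_n$.

Both events are half-spaces in at most $4D$ fixed variables, so (T3) applies although $\beta$ depends on the data. Summing over $D$,
$$\mathfrak d(U_1,U_J)\le Ck^{1/2}n^{-3/16}\log^2n+CJ\log n/\sqrt n.$$

*Step 2: distant components.* Let $\Pi_*$ project onto the coordinates $j\ge k+J$, and let $t=\operatorname{tr}(\Pi_*\Omega)$. Apply (S.2) to $\Pi_*\Xi$, and to $\Pi_*\Xi\Xi^\top$ in the Hilbert-Schmidt norm. This gives
$$\|\Pi_*\Omega^{1/2}\mathcal E\Omega^{1/2}\|\le C(tR)^{1/2}\ell_n.$$
Since $\|\Omega^{-1/2}(\mathbf e_k+\beta)\|\le2k^{-1/2}$, (S.4) gives $\|\Pi_*\Omega^{-1/2}\beta\|\le C_1\ell_n(t\log n)^{1/2}$ for a constant $C_1$. Therefore
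$$|U^\circ-U_J|\le H:=C_1\ell_n(t\log n)^{1/2}\|\Pi_*\Xi\|,\qquad(PH^2)^{1/2}=C_1t\log n/\sqrt n.$$

The indicators of $\{U^\circ\le x\}$ and $\{U_J\le x\}$ agree outside $E=\{|U_J-x|\le H\}$. This event is an intersection of two half-spaces in $O(J)$ fixed variables, one of which is $H$. By Lemma 4(i) and (T3),
$$\mathfrak d(U_J,U^\circ)\le\sup_x\{|\mathbb G_nI(E)|+2\sqrt nP(E)\}\le C(t+J/\sqrt n)\log n.$$

By (S.3), $t+J/\sqrt n\le C(kn^{1/(2\tau)-1/2}+\delta+n^{-\varrho})$. Since $\tau>2$ and $k\le n^{1/4}$, Steps 1 and 2 give $\mathfrak d(\xi_k,U^\circ)\le Cr_{nk}$.

*Step 3: normalization.* The probability that $\xi_k$ lies between $x$ and $\nu x$ is at most $C(\nu-1)\le Ck^2\ell_n^2$. By (T3), $\mathfrak d(\xi_k,U)\le Cr_{nk}$ as well.

Lemmas 2 and 3 give
$$|\beta^\top P_nW|\le Ck\ell_n^2(\log n)^{1/2},\qquad|(\mathbf e_k+\beta)^\top\mathcal E(\mathbf e_k+\beta)-\mathcal E_{kk}|\le Ck\ell_n^2.$$
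Together with Lemma 2 and the bound on $\nu-1$, these show that the two moment terms in $\epsilon$ are $O(n^{-1/4}\log^2n)$. Hence $\epsilon\le Cr_{nk}=o(1)$.

*Step 4: the size of $b$.* The distance from $a$ to the line through $v_k$ is $\|\beta\|/\nu$. So $\|b\|=\|\beta\|/\nu+O(\delta)$. In (S.5), the indices $j>2k$ contribute
$$\sum_{j>2k}\omega_j^2\mathcal E_{jk}^2\le C\|\Omega^{1/2}\mathcal E\mathbf e_k\|^2\le Ck\ell_n^2.$$
For $j\le2k$ with $j\ne k$, Lemma 2 gives $\mathcal E_{jk}=P_n\xi_j\xi_k+O(\delta\ell_n+\ell_n^2)$. Using (S.3), we obtain
$$cQ_{nk}-C\eta\le\|b\|^2\le CQ_{nk}+C\eta,\qquad\eta=\delta^2+k\ell_n^2+k^4\ell_n^4.$$
Since $\sqrt n\eta\le Cr_{nk}$, Lemma 5 completes the proof. ∎

### S5. Gaussian approximation

By (3.1) and the moment bounds,
$$\mathbb P(M_k>t)\le Ce^{-ct^2},\qquad\mathbb E\zeta_k(x)^2\le C(1+|x|)^{-6}. \tag{S.6}$$

The processes are also uniformly nondegenerate. By Chebyshev's inequality and (A3), $f_k\ge1/8$ on some interval $[x_0-c,x_0+c]$. The variable $\int_{x_0}^{x_0+c}\zeta_k\,dx$ has the variance of $\int_{x_0}^{x_0+c}I(\xi_k\le x)\,dx$ plus a quadratic in $\xi_k$. On the interval, the last integral equals $c-(\xi_k-x_0)_+$, which has positive $L^2$ distance from the quadratics. So this variance is bounded below. Hence both $\sup_x\mathbb E\zeta_k(x)^2$ and the largest covariance eigenvalue of $\zeta_k$ are at least some constant $\sigma_0^2>0$.

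**Lemma 6.** *Let $\kappa\le\sqrt n$. The $\zeta_k$ can be constructed so that the pairs $((\xi_{ik})_{i\le n},\zeta_k)$ are independent over $k$ and, with probability tending to one,*
$$\max_{k\le\kappa}\|\sqrt n\zeta_{nk}-\zeta_k\|_\infty\le Cn^{-1/10}\log n.$$

*Proof.* The theorem of Komlós et al. (1975) couples $\mathbb G_nI(\xi_k\le\cdot)$ with $\mathbb B_k\circ F_k$ to within $C\log n/\sqrt n$, with probability at least $1-n^{-2}$. Apply it independently for each $k$.

Integration by parts shows that $\sqrt n\zeta_{nk}$ is (3.1) with the empirical process in place of the bridge. Over $|u|\le n^{1/5}$, the integrals against $1$ and $u$ differ by $O(n^{-1/10}\log n)$.

Over $|u|>n^{1/5}$, each integral is centred, with variance at most $\mathbb E\xi_k^4I(|\xi_k|>n^{1/5})\le Cn^{-4/5}$. It exceeds $n^{-1/10}$ in absolute value with probability $O(n^{-3/5})$. A union bound finishes the proof. ∎

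The next lemma allows a few components to have large errors, provided this is not made much more likely by a large $M_k$. It is what yields the exact logarithmic factor in Theorem 2.

**Lemma 7.** *Let $\kappa\le\sqrt n$ and $\epsilon_n\log n=o\{(\log\kappa)^{1/2}\}$. Suppose that, with probability tending to one, $|M_k'-M_k|\le\epsilon_n(1+Q_k^*)$ for all $k\le\kappa$, where*
$$0\le Q_k^*\le C\log n,\qquad\mathbb E(e^{cQ_k^*}\mid M_k)\le C.$$
*Then the Kolmogorov distance between $\max_kM_k'$ and $\max_kM_k$ tends to zero.*

*Proof.* By the inequality of Ehrhard (1983), $H_k(t)=\Phi^{-1}\{\mathbb P(M_k\le t)\}$ is concave. By (S.6) and nondegeneracy, there is $t_0\ge1$ with $0\le H_k(t)\le t/\sigma_0$ for $t\ge t_0$. Concavity gives $H_k'\le2/\sigma_0$ on $[2t_0,\infty)$.

The normal hazard rate at $x\ge0$ is at most $1+x$. So the hazard rate of $M_k$ is at most $Ct$ for $t\ge2t_0$. Thus $\pi(t)=\sum_{k\le\kappa}\mathbb P(M_k>t)$ satisfies
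$$|\log\pi(t)-\log\pi(t')|\le C\max(t,t')\,|t-t'|,\qquad t,t'\ge2t_0.$$

Fix $\alpha\in(0,1)$ and put $q=q_n(\alpha)$. By independence, (S.6) and nondegeneracy, $q\asymp(\log\kappa)^{1/2}$ and $\pi(q)\le\log(1/\alpha)$. In particular, $\epsilon_n\log n=o(q)$ and $q\epsilon_n\to0$.

Up to $o(1)$, the probability that the two maxima lie on different sides of $q$ is at most
$$\begin{aligned}
\sum_k\mathbb P\{|M_k-q|\le\epsilon_n(1+Q_k^*)\}
&\le C\sum_{1\le l\le C\log n}e^{-cl}\{\pi(q-l\epsilon_n)-\pi(q+l\epsilon_n)\}\\
&\le C\pi(q)\sum_{l\ge1}e^{-cl}\sinh(Clq\epsilon_n)\to0.
\end{aligned}$$
So $\mathbb P\{\max_kM_k'\le q_n(\alpha)\}\to\alpha$ for every $\alpha$. Monotonicity gives uniform convergence. ∎

**Proof of Theorem 2.** (i) Let $\Theta_{kj}=\sqrt nP_n\xi_j\xi_k$ and
$$\mathcal A_k=\{1/2\le P_n\xi_k^2\le2,\ P_n|\xi_k|^3\le C\}.$$
Chebyshev's inequality gives $\mathbb P(\mathcal A_k^c)=O(1/n)$.

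Condition on $(\xi_{ik})_{i\le n}$ and $\zeta_k$. On $\mathcal A_k$, for $j\ne k$, the Berry-Esseen theorem bounds the conditional probability of $|\Theta_{kj}|>t$ by $2e^{-t^2/4}+Cn^{-1/2}$. Hence $\min(\Theta_{kj}^2,C\log n)$ has a bounded conditional exponential moment of some order $c>0$. By Jensen's inequality, so does
$$Q_k^*=I(\mathcal A_k)\sum_{j\le2k,\ j\ne k}(j-k)^{-2}\min(\Theta_{kj}^2,C\log n).$$

By Lemma 2 and (S.3), $\sqrt nQ_{nk}\le C\kappa^2n^{-1/2}Q_k^*$ for all $k$, with probability tending to one. Theorem 1 and Lemma 6 then give the error bound required in Lemma 7, with
$$M_k'=\sqrt n\|\widehat F_{nk}-F_k\|_\infty,\qquad\epsilon_n=C(\kappa^2/\sqrt n+n^{-\iota}).$$
If $\kappa\le n^{1/8}$, then $\epsilon_n\log n\to0$. Otherwise $\log\kappa\asymp\log n$, and the condition on $\epsilon_n$ follows from $\kappa^4\log n=o(n)$. This proves (3.2).

(ii) Let $L=n^{1/7}\log n$. By Lemma 2,
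$$\sqrt nQ_{nk}\le Ck^2\log n/\sqrt n\le Ck^{1/2}n^{-1/8}\log n.$$
Since $\sum_kk\lambda_k<\infty$, Theorem 1 and Lemma 6 give, with probability tending to one,
$$\sum_{k\le\kappa}\lambda_k\int_{-L}^L\{\sqrt n(\widehat F_{nk}-F_k)-\zeta_k\}^2dx\le CL(n^{-2\varrho}+n^{-1/5})\log^2n\to0.$$

By Chebyshev's inequality, $P_nW_k^4\le C$ and $P_n\|\Xi\|^4\le CR^2$ for all $k$, with probability tending to one. Since $|U^\circ|\le|W_k|+Ck^{1/2}\ell_n\|\Xi\|$, the standardized estimated scores have bounded empirical fourth moments. Therefore
$$n\int_{|x|>L}(\widehat F_{nk}-F_k)^2dx\le CnL^{-7}\to0$$
uniformly in $k$. The Gaussian tail integrals are negligible by (S.6).

Lemmas 1 and 3 give $\widehat\lambda_k/\lambda_k\to1$ uniformly. Hence $V_n=\sum_{k\le\kappa}\lambda_k\int\zeta_k^2+o_p(1)$. This sum is a $\chi_1^2$ variable times a coefficient at least $\lambda_1\sigma_0^2$, plus an independent variable. Its CDFs are thus uniformly equicontinuous, and (ii) follows. ∎

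**Proof of Theorem 3.** For a large integer $p$, the gaps $\lambda_k-\lambda_{k+1}$ with $p/2\le k<p$ sum to $O(p^{-\tau})$, while $\lambda_{k+1}\ge cp^{-\tau}$. Hence
$$\text{at least }p/8\text{ odd indices }k\in[p/2,p)\text{ satisfy }\lambda_k/\lambda_{k+1}-1\le C/p. \tag{S.7}$$

Take $p=\lceil C_*(n/\log n)^{1/4}\rceil$. For the indices in (S.7), the variables $\Theta_{k,k+1}$ are independent. By the Berry-Esseen theorem, each exceeds $(\log n)^{1/2}/2$ with probability at least $n^{-1/7}$. So one of them does with probability tending to one, and then
$$\max_{k\le p}\sqrt nQ_{nk}\ge cp^2\log n/\sqrt n\ge cC_*^2(\log n)^{1/2}.$$

Apply Theorem 1 to the first $p$ components. With Lemma 6 and (S.6), it gives $S_n\ge(cC_*^2-C)(\log n)^{1/2}$ with probability tending to one. Since $\kappa<n$, (S.6) also gives $q_n(1-\alpha)\le C(\log n)^{1/2}$ for large $n$. Choose $C_*$ large. ∎

### S6. Proofs for the refined estimator and the lower bound

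**Proof of Theorem 4.** Apply Lemmas 2 and 3 to $\mathcal I_0$, and let $\mathcal E$ refer to that block. Put
$$\mathbf D=\operatorname{diag}\{\mu_j/(\mu_j+\widehat\lambda_\kappa^0)\}.$$
Since $\widehat\lambda_\kappa^0/\mu_\kappa\to1$, Lemma 1 and (S.3) give, for $k\le\kappa$,
$$\mathbf D\preceq I,\qquad\mathbf D\preceq2\Omega_\kappa,\qquad\Omega_k\preceq Ck\mathbf D,\qquad\mathbf D_{kk}\ge1/3,\qquad\operatorname{tr}\mathbf D\le C\kappa.$$
In particular, $\|\mathbf D^{1/2}\mathcal E\mathbf D^{1/2}\|\le C\kappa\ell_n=o(1)$. So for every vector $z$,
$$\|\mathbf D^{-1/2}(\mathbf D^{-1}+\mathcal E)^{-1}z\|\le2\|\mathbf D^{1/2}z\|. \tag{S.8}$$

*Step 1: sampling errors.* Let $\eta_s=\{(\kappa+\log n)/|\mathcal I_s|\}^{1/2}$. Suppose a scalar variable $A$ satisfies $P|A|^r\le C$, and its definition depends only on blocks before $\mathcal I_s$. Then
$$\|\mathbf D^{1/2}(P_{(s)}-P)(WA)\|\le C\eta_s \tag{S.9}$$
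with failure probability $O(n^{1-3r/16}+n^{-2})$.

To see this, replace $\widehat\lambda_\kappa^0$ by $\mu_\kappa$, which changes the norm by a bounded factor. Truncate $\|\mathbf D^{1/2}WA\|$ at $L=\kappa^{1/2}n^{3/8}$, which changes the mean by $O(\kappa^{1/2}n^{-3/4})$. Then apply (T1) with second moment $C\kappa$, $v=C$ and $x=2\log n$.

Since $r>8$, we may use (S.9) $O(\kappa s_n)$ times. We use it with $A=1,W_k$ on $\mathcal I_0$, and with $A=U,g(U)$ for all $g\in\mathcal G$ on later blocks. The first use gives
$$\|\mathbf D^{1/2}P_{(0)}W\|+\|\mathbf D^{1/2}\mathcal E\mathbf e_k\|\le C\eta_0.$$
Likewise, Hoeffding's inequality bounds the sampling errors of $g'(U)$ and $Ug(U)$ by $C\eta_s$, and Chebyshev's inequality gives $P_{(s)}U=O(1)$.

*Step 2: one update.* Suppose that, before step $s$, $\langle w,X-\mathbb EX\rangle$ is a positive multiple of $(\mathbf e_k+\beta)^\top W$, where
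$$\chi_{s-1}:=\|\mathbf D^{-1/2}\beta\|\le\bar\chi:=C\kappa\ell_n+n^{-1/5}.$$
Here $\beta_k$ need not vanish. For $s=1$ this holds by (S.5) and $\Omega_k\preceq Ck\mathbf D$.

We have $(\mathbf e_k+\beta)^\top(I+\mathcal E)(\mathbf e_k+\beta)=1+o(1)$ and $(\mathbf e_k+\beta)^\top P_{(0)}W=o(1)$. Hence $U=t+Z(a)$, with
$$t=o(1),\qquad a_k=1+o(1),\qquad\|a-a_ke_k\|\le C(\chi_{s-1}+\delta).$$

Fix $g\in\mathcal G$ and put $\Psi=g(U)-U\,Pg'(U)$. For each coordinate $Z_j$ other than $\xi_k$, Taylor expansion in $a_jZ_j$ and independence give
$$P\{Z_jg(U)\}=a_jPg'(U)+O(a_j^2).$$
Thus $P(Z_j\Psi)=O(a_j^2)$. Also $\gamma:=P(\xi_k\Psi)=\gamma_k(g)+o(1)$. By Lemma 1 and Bessel's inequality,
$$\|P(W\Psi)-\gamma\mathbf e_k\|\le C(\chi_{s-1}^2+\delta).$$

The average in (2.2) is $\mathbf M^{1/2}z$, where
$$z=P_{(s)}\big[(W-P_{(0)}W)\{g(U)-U\,P_{(s)}g'(U)\}\big].$$
By Step 1 and $\|P(WU)\|\le C$, we have $z=\gamma\mathbf e_k+z'$ with
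$$\|\mathbf D^{1/2}z'\|\le C(\chi_{s-1}^2+\delta+\eta_s).$$
These bounds, and $\widehat\gamma(g)=\gamma_k(g)+o(1)$, hold for all $g\in\mathcal G$. By (3.3), the selected $g$ has $|\gamma|\ge c_0/2$, and $\widehat\gamma(g)$ has the sign of $\gamma$.

Now $\mathbf M^{1/2}(\widehat G^0+\widehat\lambda_\kappa^0I)^{-1}\mathbf M^{1/2}=(\mathbf D^{-1}+\mathcal E)^{-1}$. So the new coefficient vector on $W$ is
$$|\gamma|\mathbf D_{kk}\mathbf e_k+\operatorname{sign}(\gamma)(\mathbf D^{-1}+\mathcal E)^{-1}(z'-\gamma\mathbf D_{kk}\mathcal E\mathbf e_k).$$
By (S.8),
$$\chi_s\le C(\chi_{s-1}^2+\delta+\eta_s). \tag{S.10}$$

*Step 3: iteration.* We have $\bar\chi\to0$ and $\delta+\eta_s\le Cn^{-1/4}(\log n)^{1/2}$. So (S.10) preserves the bound $\chi_s\le\bar\chi$, and it gives
$$\chi_s\le e^{-1}\chi_{s-1}+Cn^{-1/4}(\log n)^{1/2}.$$
Hence $\chi_{s_n-1}\le Cn^{-1/4}(\log n)^{1/2}$. Apply (S.10) once more, on the large last block. The final centred projection is then a positive multiple of $Z(a)$, where $\|a\|=1$ and
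$$\|a-e_k\|^2\le C\{\delta^2+(\kappa+\log^2n)/n\}.$$

*Step 4: evaluation.* The vector $a$ is independent of the other half of the sample. On that half, Lemma 4(i), (T3) for the pair $(Z(a),\xi_k)$, and (S.2) bound the quantity $\epsilon$ of Lemma 5 by
$$C(\|a-e_k\|\log n)^{1/2}+C\log n/\sqrt n\le Cn^{-\iota}.$$
Lemma 5 gives the stated expansion on each half. Since $\zeta_{nk}$ is linear in the empirical measure, averaging gives it for $\check F_{nk}$.

Finally, apply Lemmas 6 and 7 with $Q_k^*=0$ and $\epsilon_n=C(\kappa/\sqrt n+n^{-\iota})$. The condition on $\epsilon_n$ is checked as in the proof of Theorem 2. ∎

**Proof of Theorem 5.** Take $p=\lceil C^*(n/\log n)^{1/2}\rceil$, and keep the models $\mathbb P_j$ whose index $j$ satisfies (S.7).

In each model, the coordinates of a centred trajectory in the original orthonormal system are independent scaled Student variables. Two models differ in only four coordinates. There they differ only in scale, by factors $1+O(1/p)$.

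A Student log-density has a bounded second derivative with respect to the logarithm of the scale. So the Kullback-Leibler divergence between any two of the models, for $n$ subjects, is at most
$$Cn/p^2\le C\log n/(C^*)^2.$$
Discretization and independent errors cannot increase it.

There are at least $p/8\ge n^{1/3}$ models. For $C^*$ large, Fano's inequality shows that every rule for identifying $j$ errs with probability at least $1/2$ under one of them. The vectors $(F_k)_{k\le p}$ of distinct models are separated by the Kolmogorov distance between the two Student laws. Take $c$ to be half of this distance. ∎

**Proof of Corollary 1.** The size statements follow from (3.2). Theorem 1, Lemmas 2 and 6, and (S.6) give $\max_k\sqrt n\|\widehat F_{nk}-F_k\|_\infty\le C(\log n)^{1/2}$ with probability tending to one. Theorem 4 gives the same bound for $\check F_{nk}$. Since $q_n^*(1-\alpha)\le C(\log n)^{1/2}$, the triangle inequality gives the power statements. ∎
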